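# Cauchy Noise in the Training of Real Born Machines on Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor network Born machines for continuous data can use real or complex amplitudes, and real models have been reported to train erratically. We determine what full-batch likelihood training converges to as the number of samples $T$ grows. For real matrix product states, as long as the amplitude changes sign on the support of the data, training converges in total variation to a Markov chain whose gradients carry fresh Cauchy noise at every step, even though the same data are reused throughout. This holds for gradient descent and for two-site DMRG sweeps, at all bond and feature dimensions of at least two. No non-summable learning rate schedule lets the chain converge to a model whose amplitude crosses zero transversally on the data, while gradient flow never moves further than $O(1/T)$ from its starting point. Complex models instead follow the population gradient, both under gradient flow and under gradient descent with randomized step sizes. We also find the stationary law of the smallest real model in closed form, in the limit of small learning rate.

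## I. Introduction

A Born machine represents a probability distribution as the squared modulus of an amplitude. When the amplitude is a matrix product state (MPS), the distribution can be normalized and sampled exactly [1]. Meiburg et al. [2] extended this model to continuous variables by attaching a feature map to each site, and a related model appears in [3].

Their experiments included a striking failure. On a rotated hypercube, using 80,000 samples and no minibatching, complex models trained smoothly while real models often did not converge. The authors attributed this to the singular value truncation in their DMRG sweeps, and suggested that plain gradient descent might avoid it.

This prompts a more basic question: *with enough data, does a continuous-valued Born machine follow the gradient of its population loss at all?* On a finite sample space it does, because a generic amplitude vanishes nowhere. A real amplitude of continuous variables typically vanishes on a hypersurface, and the log-likelihood is singular there.

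In this paper we show that the answer is no for real amplitudes and yes for complex ones. The large-sample limits are as follows.

| | Fixed step sizes | Gradient flow |
|---|---|---|
| Real | Chain with Cauchy noise (Theorems 1, 2, 5) | Frozen at initialization (Theorem 3) |
| Complex | Population gradient descent (Theorem 4a) | Follows the population gradient (Theorem 4b) |

The main difficulty is that every iterate depends on the data, and the real gradient changes by order one when the model moves by order $1/T$. We handle this with a local limit theorem that applies to arbitrary adaptive first-order methods. The noise it describes is present without any truncation, so gradient descent does not remove it.

## II. Background

### A. Continuous-valued Born Machines

The data $\mathbf x^{(1)},\dots,\mathbf x^{(T)}$ are independent samples from a density $P$ which is continuous and positive on an open set $\Omega\subseteq\mathbb R^N$ and zero elsewhere. The uniform density on a rotated cube is one example.

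A feature map $\zeta=(f_1,\dots,f_D)$ with orthonormal components assigns to each tensor $\psi\in(\mathbb K^D)^{\otimes N}$, where $\mathbb K=\mathbb R$ or $\mathbb C$, the amplitude
$$\Phi_\psi(\mathbf x)=\zeta(\mathbf x)^{\top}\psi,\qquad \zeta(\mathbf x)=\zeta(x_1)\otimes\cdots\otimes\zeta(x_N).$$
The model density is $|\Phi_\psi|^2/\|\psi\|^2$, and the training loss is
$$L_T(\psi)=\log\|\psi\|^2-\frac1T\sum_{j=1}^T\log|\Phi_\psi(\mathbf x^{(j)})|^2. \tag{1}$$

We take $D\ge2$ and $f_k(x)=h_k(a(x),b(x))$. Here the $h_k$ are a basis of the real homogeneous polynomials of degree $D-1$, and $a,b$ are real analytic on $\mathbb R$ with $ab'-a'b\neq0$ everywhere. This covers the four families of [2]:

- Legendre, Laguerre and Hermite features have $(a,b)=w^{1/(D-1)}(1,x)$, with $w=1$, $e^{-x/2}$ and $e^{-x^2/2}$ respectively.
- Fourier features have $(a,b)=(\cos\pi x,\sin\pi x)$, after removing a common phase and choosing a real basis.

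Each $\psi$ thus defines a polynomial, homogeneous in each pair $(a(x_i),b(x_i))$, which we call its *form*. Dividing $\zeta(x)$ by its norm changes (1) by a constant, so from now on $\|\zeta(x)\|=1$.

Except in Sec. V, we take $N\ge2$ and let $\psi=\psi(\theta)$ be an MPS with cores $\theta=(A^{(1)},\dots,A^{(N)})$ and bond dimensions $\chi_1,\dots,\chi_{N-1}\ge2$.

### B. Training

Training starts from a *Gaussian MPS*, whose core entries are independent standard Gaussians over $\mathbb K$, independent of the data. At a real unit tensor the gradient of (1) is
$$G_T(\psi)=2\psi-2S_T(\psi),\qquad S_T(\psi)=\frac1T\sum_{j=1}^T\frac{\zeta(\mathbf x^{(j)})}{\Phi_\psi(\mathbf x^{(j)})}.$$
Note that $\langle\psi,S_T(\psi)\rangle=1$, so $G_T(\psi)\perp\psi$.

*Gradient descent* is the iteration $\theta_{k+1}=\theta_k-\eta_k\nabla_\theta L_T(\theta_k)$. *Gradient flow* is the equation $\dot\theta=-\nabla_\theta L_T$.

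A *two-site sweep* visits blocks of two adjacent sites in a prescribed order. Let $\mathcal W$ be the space of tensors obtained by varying the merged tensor of the current block, and $\Pi_{\mathcal W}$ the orthogonal projection onto it. A gradient step in canonical form replaces $\psi$ by the normalization of $\psi-\eta_k\Pi_{\mathcal W}G_T(\psi)$. After a prescribed positive number of steps, the middle bond is truncated by singular value decomposition. We assume that the bond dimensions are prescribed in advance, are at least 2, and satisfy $\chi_i\le D\chi_{i\pm1}$, where $\chi_0=\chi_N=1$. They may change during training.

More generally, a *first-order method* produces unit tensors $\psi_0,\psi_1,\dots$, where $\psi_k$ is a Borel function of an independent random seed and of $G_T(\psi_0),\dots,G_T(\psi_{k-1})$. These functions do not depend on $T$. Gradient descent, sweeps, momentum methods and Adam all have this form.

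### C. Related Work

Complex discrete Born machines can be more expressive than real ones [4], and complex parameters also improve squared circuits empirically [5]. Ref. [6] studies a different training failure of discrete MPS numerically. The closest rigorous result is that of Friedman, Sturmfels and Wiesmann [7], who show that the likelihood of a real squared linear model has one local maximum in each sign region of a hyperplane arrangement. Theorem 3 uses the same sign barriers and bounds the size of a region for random data.

Cauchy limits for averages of reciprocals at one *fixed* point are classical [8, 9]. Heavy tails caused by nodal surfaces are also known in quantum Monte Carlo [10]. Our contribution is the joint law of the gradients along a trajectory which depends on the data.

Stable noise has been proposed as a model of minibatch error [11]. For deterministic descent, Kong and Tao [12] derive stochastic behavior from an assumed small-scale oscillation in the loss. Lim, Wan and Şimşekli [13] obtain stable limits of index between 1 and 2 by adding an external chaotic signal. Here the algorithm and loss are unmodified. The index is exactly 1, the value at which averaging over samples or over steps does not reduce the noise.

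Our proofs borrow Gnedenko's Fourier method for local limit theorems [8], the triangular change of variables behind path integral treatments of dynamics [14], and the bounded compression idea of DiPerna and Lions [15].

## III. Cauchy Limit of Real Born Machines

### A. The Cauchy Gradient

Call a real tensor $\psi$ *nodal* if the set
$$Z_\psi=\{\mathbf x\in\Omega:\ \Phi_\psi(\mathbf x)=0,\ \nabla\Phi_\psi(\mathbf x)\neq0\}$$
is nonempty. Its *nodal measure* is
$$d\sigma_\psi=\frac{P}{\|\nabla\Phi_\psi\|}\,d\mathcal H^{N-1}\quad\text{on }Z_\psi,$$
where $\mathcal H^{N-1}$ is surface measure. We call a unit tensor *admissible* if it has the following properties.

**(A1)** Its form is irreducible over $\mathbb C$, and its first coordinate is nonzero.

**(A2)** The measure $\sigma_\psi$ is finite. For both signs and every bounded continuous $g$ on $\Omega$,
$$\lim_{\epsilon\to0}\frac1\epsilon\int_{0<\pm\Phi_\psi<\epsilon}gP\,d\mathbf x=\int g\,d\sigma_\psi .$$

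**(A3)** The principal value $m_\psi=\lim_{\epsilon\to0}\int_{|\Phi_\psi|>\epsilon}(\zeta/\Phi_\psi)P\,d\mathbf x$ exists.

**Lemma 1.** *A normalized real Gaussian MPS is almost surely admissible.*

The proof is in Appendix A. At an admissible $\psi$, the *Cauchy gradient* is the random vector $\Gamma\in\psi^\perp$ with
$$\mathbb E\,e^{\mathrm i\langle\xi,\Gamma\rangle}=\exp\Big(\mathrm i\langle\xi,2\psi-2m_\psi\rangle-2\pi\int|\Phi_\xi|\,d\sigma_\psi\Big). \tag{2}$$
Its center is the population gradient, taken as a principal value. Its noise comes from the few samples within distance of order $1/T$ from $Z_\psi$, each of which contributes a term of order one to $S_T$.

### B. Gradients Along a Training Run

The *Cauchy version* of a first-order method replaces each $G_T(\psi_k)$ by a Cauchy gradient at $\psi_k$, drawn independently of the past given $\psi_k$. It uses no dataset.

**Theorem 1.** *Run any first-order method and its Cauchy version for a fixed number of steps. Stop a run early if it reaches a tensor which is not nodal, is not admissible, or is proportional to an earlier iterate.*

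*(a) As $T\to\infty$, the joint law of the iterates and gradients of the method converges in total variation to that of its Cauchy version.*

*(b) For gradient descent and for two-site sweeps, started from a Gaussian MPS with any positive step sizes chosen in advance, the Cauchy version almost surely stops early only by reaching a tensor which is not nodal.*

The proof is in Appendix B. An admissible amplitude is nodal whenever it takes both signs on some component of $\Omega$. The theorem therefore describes training until the amplitude has one sign on each component.

This may never happen. For Fourier features with even $D$ on $\Omega=(0,1)^N$, every real amplitude satisfies $\Phi(1,x_2,\dots)=-\Phi(0,x_2,\dots)$, so the Cauchy version never stops.

### C. Small Learning Rates

Noise of finite variance can be averaged out by taking many small steps. An average of independent Cauchy variables is as widely spread as each of them, and this has the following consequence.

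**Theorem 2.** *Consider the Cauchy version of gradient descent with deterministic step sizes $\eta_k>0$, and let $\theta_*$ be any cores with $\psi(\theta_*)$ nodal. There are $c,\delta_0>0$, independent of the step sizes, such that for every $\delta\le\delta_0$ and every finite set $J$ of steps,*
$$\Pr\big[\text{every step in }J\text{ is taken, and begins and ends within }\delta\text{ of }\theta_*\big]\le\prod_{k\in J}\Big(1+\frac{c\,\eta_k}{\delta}\Big)^{-1}. \tag{3}$$
*If $\sum_k\eta_k=\infty$, the probability that the cores converge to those of a nodal tensor is zero.*

*The same holds for sweeps, with distances measured between unit tensors and the end of a step taken before any truncation. In that case $J$ consists of steps whose block contains a suitable site, and the sum must diverge at every site.*

For a constant step $\eta\to0$ and $t/\eta$ consecutive steps, the bound (3) tends to $e^{-ct/\delta}$. The chain thus leaves a ball of radius $\delta$ in time $O(\delta)$, even if the ball is centered at a minimizer of the population loss.

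Sending the learning rate to zero before the sample size grows gives the opposite failure.

**Theorem 3.** *Let $\psi_0$ be admissible and nodal. There are $c,C>0$ such that for all $T$ and all $u>0$, the following holds with probability at least $1-Ce^{-cu}$. Every continuous path of real unit tensors which starts at $\psi_0$, and along which $L_T$ is finite, stays within distance $u/T$ of $\psi_0$.*

This applies to gradient flow in any metric, so the flow learns less as the dataset grows. Theorems 2 and 3 are proved in Appendix C.

## IV. Complex Born Machines

The zeros of a generic complex amplitude have codimension two, which makes $1/|\Phi|$ integrable. The population gradient $\bar g(\theta)=\mathbb E\,\nabla_\theta L_T(\theta)$ then exists for almost every $\theta$. The empirical gradient still has a pole for every sample, so one must show that training avoids these poles.

**Theorem 4.** *Start from a complex Gaussian MPS.*

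*(a) Suppose $P$ and $\Omega$ are bounded. Let the step sizes be drawn independently of each other and of everything else, from bounded densities on bounded intervals. Then each iterate $\theta_k$ of gradient descent converges in probability, as $T\to\infty$, to the iterate $\bar\theta_k$ given by $\bar\theta_0=\theta_0$ and $\bar\theta_{k+1}=\bar\theta_k-\eta_k\bar g(\bar\theta_k)$.*

*(b) Let $Q$ be a compact set of cores on which $\psi\ne0$, and let $\tau$ be the exit time of gradient flow from $Q$. For all $t,\epsilon>0$,*
$$\mathbb E\int_0^{t\wedge\tau}\|\dot\theta_s+\bar g(\theta_s)\|\,ds=O(T^{-1/2+\epsilon}).$$

The proof is in Appendix D. The intervals in (a) may be arbitrarily short. The same randomization does not help a real model, since Theorem 1 allows it as part of the seed.

## V. An Exactly Solvable Model

Take one site and two real Fourier features. With $\alpha=\pi x$, the amplitude is $\sin(\theta-\alpha)$ for a single angle $\theta$ modulo $\pi$. Suppose the density $p$ of $\alpha$ is positive, $\pi$-periodic and Hölder continuous. The population loss is
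$$L(\theta)=-\int_0^\pi p(\alpha)\log\sin^2(\theta-\alpha)\,d\alpha .$$

Linear forms are irreducible, so the proofs of Lemma 1 and Theorem 1(a) apply unchanged. Gradient descent with normalization after each step therefore converges to the chain
$$\theta_{k+1}=\theta_k-\arctan(\eta\,\Gamma_k), \tag{4}$$
where $\Gamma_k$ is Cauchy with center $L'(\theta_k)$ and scale $2\pi p(\theta_k)$.

**Theorem 5.** *The chain (4) converges to a unique stationary law. As $\eta\to0$, this law converges weakly to the density*
$$\rho(\theta)\ \propto\ \frac{1}{L'(\theta)^2+4\pi^2p(\theta)^2}.$$

The proof is in Appendix E. As an example, let $p=(1-c\cos2\alpha)/\pi$ with $0<c<1$. Then $L=2\log2-c\cos2\theta$ has a single local minimum, while $\rho\propto(1-2c\cos2\theta+c^2)^{-1}$. The mean of $\cos2\theta$ under $\rho$ is $c$, so the mean loss exceeds that of the best real model by $c(1-c)$. At $c=\tfrac12$, a quarter of a nat is lost after successively taking infinite data, infinite training time and vanishing learning rate.

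## VI. Conclusions

For continuous-valued Born machines, the choice between real and complex amplitudes decides whether training obeys a law of large numbers. The jumps of real models arise from the likelihood itself and persist under gradient descent.

The mechanism also suggests a remedy. At a fixed admissible model, replacing $\Phi^2$ by $\Phi^2+\epsilon^2$ in the loss gives each term of the gradient a variance of $O(1/\epsilon)$, by (A2). The fluctuation then vanishes when $T\epsilon\to\infty$.

Our results have limits. Theorem 1 holds the number of steps fixed as $T$ grows, so the crossover between Cauchy noise and freezing remains open. Theorem 4(a) uses randomized step sizes. The real theory requires real features as well as real cores. Finally, we have not rerun the experiment of [2], and do not claim that truncation played no part in it.

## Appendix A: Generic Admissibility

We first record what irreducibility provides.

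**Lemma 2.** *Suppose the form of $\psi$ is irreducible and $\xi\notin\mathbb R\psi$. Then the common zeros of $\Phi_\psi$ and $\Phi_\xi$ are $\mathcal H^{N-1}$-null. In particular, $\int|\Phi_\xi|\,d\sigma_\psi>0$ if $\psi$ is nodal.*

*Proof.* The two forms have the same degrees, so they have no common factor. Their common zero set in $(\mathbb{CP}^1)^N$ has dimension at most $N-2$, and so does its set of real points. Finally, $x\mapsto[a(x):b(x)]$ is a local diffeomorphism. ∎

The singular points of an irreducible hypersurface are null for the same reason. A closed $\mathcal H^{N-1}$-null set cannot disconnect a connected open set. This justifies the remark on sign changes after Theorem 1.

*Proof of Lemma 1.* We treat the three properties in turn.

*a. Property (A1).* The tensors with reducible form make up a Zariski closed set, so one irreducible example of bond dimension 2 suffices. In the coordinates $t_i=b(x_i)/a(x_i)$, take
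$$t_1^{D-1}\prod_{i\ge2}t_i^{D-1}+\prod_{i\ge2}(t_i^{D-1}-1).$$
As a polynomial in $t_1$, it is primitive and satisfies Eisenstein's criterion at the prime $t_2-1$. It has degree $D-1$ in every variable, so its homogenization is irreducible too. The first coordinate of a Gaussian MPS is almost surely nonzero.

*b. A rotating family.* Let $A$ be the first core and $A'$ an independent copy. Write the two amplitudes, which share their other cores, as $(\Phi_A,\Phi_{A'})=R(\cos\alpha,\sin\alpha)$. The core $A\sin\phi-A'\cos\phi$ has the same law for every $\phi$, and gives the amplitude
$$\Phi=R\sin(\phi-\alpha).$$
Properties (A2) and (A3) are unaffected by rescaling. By Fubini's theorem, it suffices to prove them for almost all cores and almost all $\phi$.

For fixed $\mathbf x$, the cores contracted with their unit feature vectors are standard Gaussian matrices. Hence $R(\mathbf x)$ is distributed as a product of independent chi variables with $2,\chi_1,\dots,\chi_{N-1}$ degrees of freedom. It follows that $\int PR^{-3/2}<\infty$ almost surely. By Lemma 2, the set $\{R=0\}$ is almost surely $\mathcal H^{N-1}$-null. Fix cores with both properties.

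Choose continuous cutoffs $0=\kappa_0\le\kappa_1\le\cdots$ which are compactly supported in $\Omega\cap\{R>0\}$ and increase to 1 there. Let $\mu_{j,l}$ be the image under $\alpha$ of the measure $(1-\kappa_l)P\,d\mathbf x$ restricted to $\{2^{-j}\le R<2^{1-j}\}$. Its mass is at most $C2^{-3j/2}$, and $j$ is bounded below because $R$ is bounded. Put
$$M_l(\phi)=\sum_j(1+|j|)\,2^j\,\sup_{s>0}\frac{\mu_{j,l}\{\alpha:|\sin(\phi-\alpha)|\le s\}}{s}.$$
The weak-type Hardy–Littlewood inequality [16] says that the supremum exceeds $v$ on a set of measure at most $C\|\mu_{j,l}\|/v$. Therefore
$$\int_0^{2\pi} M_l^{1/2}\,d\phi\le C\sum_j\big((1+|j|)2^j\|\mu_{j,l}\|\big)^{1/2}.$$
The right side is finite, and tends to zero as $l\to\infty$ by dominated convergence. Since $M_l$ decreases in $l$, almost every $\phi$ has $M_0(\phi)<\infty$ and $M_l(\phi)\to0$. By Sard's theorem applied to $\alpha$, almost every $\phi$ also has $\nabla\Phi\ne0$ at all zeros of $\Phi$ in $\{R>0\}$. Fix such a $\phi$.

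*c. Property (A2).* For the test function $g\kappa_l$, the limit follows by using $\Phi$ as a local coordinate near its zeros. The remainder is controlled by
$$\epsilon^{-1}\int_{|\Phi|<\epsilon}(1-\kappa_l)P\le M_l(\phi)\qquad\text{for all }\epsilon>0.$$
Taking $l=0$ shows that the nodal measure is finite. Letting $l\to\infty$ gives (A2).

*d. Property (A3).* Consider first the truncation $|\Phi|>\epsilon R$, which is $|\sin(\phi-\alpha)|>\epsilon$. The image of $(\zeta/R)P\,d\mathbf x$ under $\alpha$ is a finite vector measure, and $2/\sin t=\cot\frac t2-\cot\frac{t-\pi}2$. The conjugate function of a finite measure exists almost everywhere [16]. So this truncated integral converges for almost every $\phi$.

The two truncations differ by
$$\int\frac{\zeta}{\Phi}\big(\mathbf 1_{|\Phi|>\epsilon}-\mathbf 1_{|\Phi|>\epsilon R}\big)P\,d\mathbf x .$$
With the factor $\kappa_l$ inserted, this tends to zero. Indeed, in the coordinate $u=\Phi/\epsilon$ the integrand is bounded with bounded support, and its limit is odd in $u$.

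With the factor $1-\kappa_l$ inserted, the difference is at most $CM_l(\phi)$. At level $j$, the two truncations differ on $O(1+|j|)$ dyadic ranges $s/2<|\sin(\phi-\alpha)|\le s$, and on each of these $1/|\Phi|\le2^{j+1}/s$. Letting $l\to\infty$ proves (A3). ∎

## Appendix B: Proof of the Cauchy Limit

Let $S'_T(\psi)$ denote $S_T(\psi)$ with its first coordinate deleted. For admissible $\psi$ it determines $G_T(\psi)$, because $\langle\psi,S_T(\psi)\rangle=1$.

### 1. Fixed Models

**Lemma 3.** *Let $\psi_0,\dots,\psi_{n-1}$ be admissible, nodal and pairwise non-proportional. The law of $(S'_T(\psi_k))_{k<n}$ is bounded below by $q_T(y)\,dy$, where the functions $q_T\ge0$ are continuous and converge uniformly to $\prod_kq_{\psi_k}(y_k)$. Here $q_\psi$ is the density of $\psi-\Gamma/2$ with its first coordinate deleted, for $\Gamma$ as in (2).*

*Proof.* Write $\Phi_k$, $\sigma_k$ and $m_k$ for the objects attached to $\psi_k$, and let $\mathbf x\sim P$.

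*a. One model.* By (A2), $\Pr(|\Phi_k|<\epsilon)\le C\epsilon$ for all $\epsilon$. Also by (A2), $t^{-1}$ times the law of $(\Phi_k/t,\mathbf x)$ converges weakly to $du\otimes\sigma_k$ on each set $[-U,U]\times\Omega$ as $t\to0$.

For $\|\xi_k\|\le1$, put $f=\Phi_{\xi_k}$, $u=\Phi_k/t$ and $z_k=e^{\mathrm if/u}$. Then
$$\frac{\mathbb Ez_k-1}{t}=\frac1t\,\mathbb E\Big[e^{\mathrm if/u}-1-\frac{\mathrm if}{u}\mathbf 1_{|u|>1}\Big]+\mathrm i\,\mathbb E\Big[\frac f{\Phi_k}\mathbf 1_{|\Phi_k|>t}\Big].$$
The first bracket is $O(\min(1,u^{-2}))$. Away from $u=0,\pm1$ it is continuous, and equicontinuous in $\xi_k$. Its integral over $u\in\mathbb R$ is $-\pi|f|$. Together with (A3), this gives
$$\mathbb Ez_k=1-t\Psi_k(\xi_k)+o(t),\qquad \Psi_k(\xi)=\pi\int|\Phi_\xi|\,d\sigma_k-\mathrm i\langle\xi,m_k\rangle,$$
uniformly in $\xi_k$. In particular, (2) is a continuous limit of characteristic functions, so it defines a probability law.

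*b. Several models.* Telescoping gives
$$\Big|\prod_kz_k-1-\sum_k(z_k-1)\Big|\le\sum_{k<l}|z_k-1||z_l-1|,$$
and $|z_k-1|\le2w_k$ with $w_k=\min(1,t/|\Phi_k|)$. We have $\mathbb Ew_k=O(t\log\frac1t)$ and $\mathbb Ew_k^2=O(t)$.

On the set $\{|\Phi_l|>\delta\}$, the contribution to $\mathbb Ew_kw_l$ is at most $(t/\delta)\mathbb Ew_k=o(t)$. On its complement, the Cauchy–Schwarz inequality and the weak convergence above bound the contribution by
$$Ct\big(\sigma_k\{|\Phi_l|\le\delta\}+o(1)\big)^{1/2}.$$
By Lemma 2, this measure tends to zero with $\delta$. Hence $\mathbb Ew_kw_l=o(t)$.

Let $V(\mathbf x)\in\mathbb R^d$ list the vectors $\zeta/\Phi_k$ with their first coordinates deleted. We have shown that its characteristic function satisfies
$$\varphi(\xi)=1-\Psi(\xi)+o(\|\xi\|),\qquad\Psi(\xi)=\sum_k\Psi_k(\xi_k),$$
where each $\xi_k$ has first coordinate zero. No such $\xi_k$ is a nonzero multiple of $\psi_k$. Lemma 2 and compactness thus give $\operatorname{Re}\Psi(\xi)\ge2c\|\xi\|$ for some $c>0$. Consequently $|\varphi(\xi)|\le e^{-c\|\xi\|}$ on some ball $\|\xi\|\le\delta$.

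*c. A smooth component.* Take a ball in $\Omega$ on which no $\Phi_k$ vanishes. The partial derivatives of $V$ at points of this ball span $\mathbb R^d$. Otherwise some $\langle\xi,V\rangle$ with $\xi\neq0$ would be constant on the ball. By analyticity it would be constant almost everywhere, contradicting the bound on $|\varphi|$.

The sum of $d$ copies of $V$ is therefore a submersion at some point of $\Omega^d$. Its law dominates a multiple of Lebesgue measure on a ball. We can thus write this law as $\nu+\lambda$, where $\lambda\ge0$ and $\nu$ has a smooth, nonnegative, compactly supported density of mass $\beta\in(0,1)$.

*d. Fourier inversion.* Write $T=ds+r$ with $0\le r<d$. In the law of the sum of $T$ copies of $V$, expand $(\nu+\lambda)^{*s}$ and discard the term $\lambda^{*s}$. What remains is a positive measure with Fourier transform
$$F_T=(\varphi^{ds}-\hat\lambda^s)\varphi^r .$$

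For $\|\xi\|>\delta$ we have $|\hat\nu|\le\beta-c'$ for some $c'>0$, so $|F_T|\le s(1-c')^{s-1}|\hat\nu|$. For $\|\xi\|\le\delta$ we have $|F_T-\varphi^T|\le(1-\beta)^s$. Both bounds have integrals that are exponentially small in $T$.

Finally, $\varphi(\xi/T)^T\to e^{-\Psi(\xi)}$, and it is dominated by $e^{-c\|\xi\|}$ for $\|\xi\|\le\delta T$. Hence $F_T(\xi/T)\to e^{-\Psi(\xi)}$ in $L^1$, and Fourier inversion proves the lemma. ∎

### 2. Proof of Theorem 1(a)

By dominated convergence we may fix the seed. A run which evaluates exactly $n$ gradients is described by its history $y=(y_0,\dots,y_{n-1})$, where $y_k=S'_T(\psi_k)$ and $\psi_k=\psi_k(y_0,\dots,y_{k-1})$. Let $E_n$ be the Borel set of histories for which the run ends after exactly $n$ evaluations.

On $E_n$ the Cauchy version has density $q(y)=\prod_{k<n}q_{\psi_k(y)}(y_k)$, and these densities have total mass one. It suffices to bound the law of the true history $Y$ from below by densities whose pointwise lower limit, as $T\to\infty$, is at least $q$. Fatou's lemma then shows that the common mass of the two laws tends to one. In particular, the probability of meeting an undefined gradient tends to zero.

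*a. A perturbed run.* Add to each $y_k$ an independent error with density $\omega_\epsilon$, uniform on a ball of radius $\epsilon$. The resulting history $Y^\epsilon$ has density
$$q_{T,\epsilon}(y)=\mathbb E\prod_{k<n}\omega_\epsilon\big(y_k-S'_T(\psi_k(y))\big)\qquad\text{on }E_n .$$
In this expectation $y$ is fixed, so *the tensors $\psi_k(y)$ do not depend on the data*. They satisfy the hypotheses of Lemma 3, by the stopping rule.

Let $\epsilon\to0$ along a sequence and set $\underline q_T=\liminf_\epsilon q_{T,\epsilon}$. The lower bound in Lemma 3 is continuous, so $\underline q_T(y)$ is at least its value at $y$. Hence $\liminf_T\underline q_T(y)\ge q(y)$ for every $y\in E_n$.

*b. Poles cannot cancel.* The components of $\zeta(\mathbf x)$ are linearly independent analytic functions. Almost surely, therefore, any $D^N$ or fewer of the vectors $\zeta(\mathbf x^{(j)})$ are linearly independent. In particular, those orthogonal to any given unit tensor $\psi$ are linearly independent.

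Suppose now that $S_T$ stays bounded along a sequence tending to $\psi$. By this independence, each coefficient $1/\Phi(\mathbf x^{(j)})$ stays bounded. So no sample is a zero of $\Phi_\psi$, and $S_T$ is defined and continuous at $\psi$.

*c. Removing the perturbation.* Let $F\subseteq E_n$ be a compact set on which all the maps $y\mapsto\psi_k(y)$ are continuous. Suppose $Y^\epsilon\in F$ for infinitely many $\epsilon$, and pass to a subsequence converging to some $y\in F$. Then $\psi_k(Y^\epsilon)\to\psi_k(y)$ and $S'_T(\psi_k(Y^\epsilon))\to y_k$.

The first coordinate of $\psi_k(y)$ is nonzero, so the full vector $S_T(\psi_k(Y^\epsilon))$ is bounded. By step b, $S'_T(\psi_k(y))=y_k$ for all $k<n$, which means that $Y=y$. Using Fatou's lemma twice,
$$\Pr(Y\in F)\ge\limsup_\epsilon\Pr(Y^\epsilon\in F)\ge\int_F\underline q_T\,dy .$$
By Lusin's theorem, such sets $F$ exhaust every Borel subset of $E_n$ up to a null set. Thus the law of $Y$ dominates $\underline q_T\,dy$, as required. ∎

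### 3. Proof of Theorem 1(b)

By Lemma 3, the Cauchy gradient at an admissible nodal $\psi$ has a density on $\psi^\perp$. We show by induction that each iterate is almost surely admissible, and that its law given the past has no atoms. The second property excludes repetitions up to sign.

*a. Gradient descent.* Put $u(\theta)=\psi(\theta)/\|\psi(\theta)\|$, and let $r\geq1$ be the largest rank of $du$. We add to the induction hypothesis that $du(\theta_k)$ has rank $r$, which holds almost surely for $k=0$.

The next iterate $\theta_k-\eta_k\,du(\theta_k)^\top\Gamma$ has a density on the $r$-dimensional affine space $U=\theta_k+(\ker du(\theta_k))^\perp$. The restriction $u|_U$ has rank $r$ at $\theta_k$. A drop in rank is a polynomial condition, so $u|_U$ has rank $r$ almost everywhere on $U$.

Near such a point, the constant rank theorem shows that $u$ is a submersion onto an $r$-dimensional manifold, and that $u|_U$ is a local diffeomorphism into the same manifold. By Lemma 1, the inadmissible tensors have a null preimage under $u$. They are therefore null in this manifold, and their preimage in $U$ is null. The preimage of a single tensor is null as well.

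*b. Sweeps.* We claim that the law of each iterate, restricted to the event that it is reached, is absolutely continuous with respect to the normalized Gaussian MPS with the current bond dimensions. Between the steps on a block $(i,i+1)$, the middle bond dimension is taken to be $D\min(\chi_{i-1},\chi_{i+1})$.

Since $\chi_i\le D\chi_{i\pm1}$, Gaussian cores have left and right unfoldings of full rank, so the Schmidt ranks equal the bond dimensions. The space $\mathcal W$ is then determined by $\psi$ through its Schmidt subspaces. By the induction hypothesis, the law of $\mathcal W$ is absolutely continuous with respect to its Gaussian law. That Gaussian law does not depend on the middle bond dimension $\chi$.

Given the cores outside the block, the normalized Gaussian MPS is equivalent to the volume measure on the unit tensors in $\mathcal W$ of middle rank $\chi$. Given the past, a step of the Cauchy version produces a density on the unit sphere of $\mathcal W$. Truncation is a submersion onto the tensors of the lower rank wherever the singular values are distinct and nonzero, so it also produces a density. This proves the claim and the absence of atoms. Lemma 1 now gives admissibility. ∎

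## Appendix C: Proofs for Small Learning Rates

### 1. Proof of Theorem 2

Let $\psi_*$ be the normalized nodal tensor. Choose a zero $\mathbf x^*\in\Omega$ and a site $i$ with $\partial_i\Phi_{\psi_*}(\mathbf x^*)\ne0$. Let $B$ be the matrix $\zeta(x_i^*)\zeta'(x_i^*)^\top$ acting on site $i$, so that $\Phi_{B\psi}(\mathbf x^*)=\partial_i\Phi_\psi(\mathbf x^*)$.

By the implicit function theorem, for every $\psi$ near $\psi_*$ the set $Z_\psi$ contains a patch of fixed size near $\mathbf x^*$. On this patch, $P$ and $|\Phi_{B\psi}|$ are bounded below and $\|\nabla\Phi_\psi\|$ is bounded above. By (2), $\langle B\psi,\Gamma\rangle$ is then a Cauchy variable whose scale is bounded below.

We claim that a step which begins and ends within $\delta$ of the given point satisfies
$$\eta_k\,|\langle B\psi_k,\Gamma_k\rangle|\le C\delta .$$
For gradient descent, take the inner product of the step with the bounded vector that has $BA^{(i)}$ in place of the $i$th core and zeros elsewhere. For a sweep whose block contains $i$, we have $B\psi_k\in\mathcal W$, and $\eta_k\|\Pi_{\mathcal W}\Gamma_k\|$ is the tangent of the angle moved.

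Whatever the center of the Cauchy variable, the conditional probability of this inequality is at most $\frac2\pi\arctan(C'\delta/\eta_k)$. Since $\frac2\pi\arctan(1/v)\le(1+v/2)^{-1}$ for $v>0$, successive conditioning gives (3).

Countably many of the open balls of radius $\delta_0$ cover all nodal points. A run which converges to a nodal point eventually stays in one of them. By (3), this has probability zero when the step sizes are not summable. ∎

### 2. Proof of Theorem 3

By Lemma 2, each unit tensor $\xi\perp\psi_0$ has $\Phi_\xi\neq0$ at some point of $Z_{\psi_0}$. By compactness, there are $c_0>0$ and finitely many balls in $\Omega$, centered on $Z_{\psi_0}$, such that every such $\xi$ has $|\Phi_\xi|\ge c_0$ throughout one of the balls.

There are $c_1>0$ and $0<\epsilon_0<c_0$ such that, for $\epsilon\le\epsilon_0$, each ball meets each of the two sets $\{0<\pm\Phi_{\psi_0}<\epsilon\}$ in a set of probability at least $c_1\epsilon$. With probability at least $1-Ce^{-c_1\epsilon T}$, all these intersections contain a sample. Assume that they do.

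Along a path of finite loss, the amplitude keeps its sign at every sample. Write a point of the path as $s\psi_0+t\xi$, where $t\ge0$ and $\xi\perp\psi_0$ is a unit tensor. In the ball belonging to $\xi$, pick a sample at which $|\Phi_{\psi_0}|<\epsilon$ and the signs of $\Phi_{\psi_0}$ and $\Phi_\xi$ differ. Preservation of the sign at this sample gives
$$s|\Phi_{\psi_0}|>t|\Phi_\xi| .$$
Hence $s>0$ and $t<\epsilon/c_0$, so the distance to $\psi_0$ is at most $\sqrt2\,\epsilon/c_0$. For $u\le2T$, take $\epsilon=\epsilon_0u/(2T)$. For $u>2T$ the statement is trivial. ∎

## Appendix D: Proof for Complex Amplitudes

Write $\Phi_\theta=\Phi_{\psi(\theta)}$. Apart from the smooth normalization term, a sample contributes $-2\,\overline{\partial_\theta\Phi_\theta}\,\Phi_\theta/|\Phi_\theta|^2$ to the gradient. For Gaussian cores, $|\Phi_\theta(\mathbf x)|$ is a constant times a product of independent chi variables, each with at least two degrees of freedom. Hence for every compact $Q$ and every $0<q<2$,
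$$\sup_{\mathbf x}\int_Q|\Phi_\theta(\mathbf x)|^{-q}\,d\theta<\infty. \tag{5}$$
The same bound holds with arbitrary unit vectors in place of the $\zeta(x_i)$.

### 1. Proof of Theorem 4(a)

*a. Uniform integrability.* We claim there is a nonzero real polynomial $\Delta$ in the real and imaginary parts of $\theta$ such that, for every $q<2$, the integral $\int P|\Phi_\theta|^{-q}$ is locally bounded on $\{\Delta\neq0\}$. The argument is a standard one for singularity exponents in families (compare [18]).

Since $P$ and $\Omega$ are bounded, the directions of the vectors $(a(x_i),b(x_i))$ have a bounded joint density on $(S^1)^N$. On this torus, $|\Phi_\theta|^2$ is comparable to the squared modulus $F$ of the form, which is a real polynomial in $\theta$ and the torus coordinates.

Hironaka's theorem [17] gives a proper birational map from a smooth real variety, under which the pullback of $F$ and the Jacobian vanish only on a divisor with simple normal crossings. By generic smoothness, there is a $\Delta$ such that over $\{\Delta\ne0\}$ this variety, and all intersections of components of the divisor, project submersively to $\theta$.

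Over this set there are local coordinates $(\theta,v)$ in which $F$ and the Jacobian are nonvanishing functions times monomials in $v$. The integral of $F^{-q/2}$ over the torus is finite for almost every $\theta$ by (5), so the resulting monomials are integrable. By properness, finitely many charts cover all fibers near a given $\theta$. This proves the claim.

Include $\|\psi(\theta)\|^2$ as a factor of $\Delta$. By uniform integrability, $\bar g$ is continuous on $\{\Delta\neq0\}$. All the $\bar\theta_k$ lie in this set almost surely, because $\eta\mapsto\Delta(\bar\theta_k-\eta\bar g(\bar\theta_k))$ is a polynomial which is nonzero at $0$.

Fix a horizon $K$. Choose a compact $Q\subset\{\Delta\ne0\}$ whose interior contains $\bar\theta_0,\dots,\bar\theta_K$ with probability as close to one as desired. Let $[0,\bar\eta]$ contain the step sizes, and put
$$\gamma_k=\tfrac14(2N+2)^{-k},\qquad s_k=T^{-1+\gamma_k},\qquad q=2-\gamma_K,\qquad \ell(\theta)=\min_j|\Phi_\theta(\mathbf x^{(j)})|.$$
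The bound $\Pr(|\Phi_\theta|<s)\le Cs^q$ holds uniformly on a compact neighborhood $Q'$ of $Q$.

*b. The gradient away from poles.* In the contribution of a sample, replace the denominator $|\Phi_\theta|^2$ by $\max(|\Phi_\theta|,s_K)^2$. On $Q$ the modified term has size $O(T^{1-\gamma_K})$, second moment $O(T^{\gamma_K})$, bias $O(s_K^{q-1})$ and Lipschitz constant $O(T^2)$.

By Bernstein's inequality, a deviation of its average by any fixed amount has probability at most $C\exp(-cT^{\gamma_K})$. A union bound over a $T^{-3}$-net gives
$$\sup\big\{\|\nabla L_T(\theta)-\bar g(\theta)\|:\ \theta\in Q,\ \ell(\theta)\ge s_K\big\}\to0\quad\text{in probability.} \tag{6}$$

*c. Few poles lie near any segment.* Let $\theta\in Q$ and $\|g\|\le1+\sup_Q\|\bar g\|$. Call a sample *$k$-close* if $|\Phi_{\theta-\eta g}(\mathbf x^{(j)})|<s_k$ for some $\eta\in[0,\bar\eta]$ with $\theta-\eta g\in Q$.

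Round $(\theta,g)$ and $\eta$ to $s_k$-nets. A $k$-close sample then has $|\Phi|<Cs_k$ at one of $O(1/s_k)$ points of $Q'$, and these points depend only on the rounded pair. This event has probability $O(s_k^{q-1})=O(T^{2\gamma_k-1})$. By Chernoff's inequality and a union bound over the net, with probability tending to one every pair $(\theta,g)$ has at most $CT^{2\gamma_k}$ samples that are $k$-close.

*d. Induction.* We show, on the event that the population iterates lie in the interior of $Q$, that $\theta_k\to\bar\theta_k$ in probability and that $\ell(\theta_k)<s_k$ has probability tending to zero. For $k=0$ this follows from $Ts_0^q\to0$.

Assume it for $k-1$. By (6) and the continuity of $\bar g$, we get $\theta_k\to\bar\theta_k$. So, outside an event of vanishing probability, $\theta_k\in Q$ and step c applies to $\theta_{k-1}$ and $g=\nabla L_T(\theta_{k-1})$.

For each $j$, the map $\eta\mapsto\Phi_{\theta_{k-1}-\eta g}(\mathbf x^{(j)})$ is a polynomial of degree at most $N$, with modulus at least $s_{k-1}$ at $0$. By the Remez inequality, its modulus is below $s_k$ on a subset of $[0,\bar\eta]$ of measure at most $C(s_k/s_{k-1})^{1/N}$.

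The step size $\eta_{k-1}$ has a bounded density and is independent of the data and the past. Summing over the $k$-close samples bounds the remaining probability that $\ell(\theta_k)<s_k$ by
$$C\,T^{2\gamma_k-(\gamma_{k-1}-\gamma_k)/N}=C\,T^{-\gamma_k/N},$$
which tends to zero. ∎

### 2. Proof of Theorem 4(b)

For $1<q<2$, the von Bahr–Esseen inequality [19] states that independent centered variables satisfy $\mathbb E|\sum_j X_j|^q\le2\sum_j\mathbb E|X_j|^q$. Together with (5) and Hölder's inequality, it gives
$$\mathbb E\int_Q\|\nabla L_T-\bar g\|\,d\theta\le CT^{1/q-1}. \tag{7}$$

The loss of each sample is nonnegative and $L_T$ decreases along the flow, so the flow meets no pole while in $Q$. Since $\Phi_\theta(\mathbf x)$ is holomorphic in $\theta$, the function $\log|\Phi_\theta(\mathbf x)|^2$ is harmonic away from its zeros. The divergence of $-\nabla L_T$ is therefore minus the Laplacian of $\log\|\psi(\theta)\|^2$. This is bounded on $Q$ and does not depend on the data.

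By Liouville's formula, for every dataset the law of $\theta_s$ on the event $\{s<\tau\}$ has density at most $Ce^{Cs}$. The expectation in Theorem 4(b) is thus at most $Cte^{Ct}$ times the left side of (7). Taking $q$ close to 2 completes the proof. ∎

## Appendix E: Proof of the Stationary Law

For fixed $\eta$, the transition density of (4) on the circle is bounded below. Doeblin's theorem gives convergence to a unique stationary law $\rho_\eta$.

Put $z=e^{2\mathrm i\theta}$, and define on the unit disc
$$H(z)=\int_0^\pi\frac{e^{2\mathrm i\alpha}+z}{e^{2\mathrm i\alpha}-z}\,p(\alpha)\,d\alpha .$$
Since $p$ is Hölder continuous, $H$ extends continuously to the closed disc [16]. Its boundary values satisfy $2H=2\pi p(\theta)-\mathrm iL'(\theta)$, so they never vanish.

A step of (4) multiplies $z$ by $(1-\mathrm i\eta\Gamma)/(1+\mathrm i\eta\Gamma)$. The positive powers of this factor are bounded holomorphic functions of $\Gamma$ in the lower half-plane. Their Cauchy averages therefore equal their values at $\Gamma=L'-2\pi\mathrm ip$. For $n\ge1$ this gives
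$$\mathbb E[z_{k+1}^n\mid z_k=z]=z^n\left(\frac{1-2\eta\overline{H(z)}}{1+2\eta\overline{H(z)}}\right)^n=z^n-4n\eta\,z^n\overline{H(z)}+O(\eta^2).$$
Integrate against $\rho_\eta$ and divide by $\eta$. It follows that every weak limit point $\rho$ as $\eta\to0$ satisfies $\int z^n\overline H\,d\rho=0$ for all $n\ge1$.

The function $H$ is a uniform limit of polynomials in $z$, so also $\int z^n|H|^2d\rho=0$ for all $n\ge1$. The measure $|H|^2\rho$ is real, so all its nonconstant Fourier coefficients vanish and it is uniform. Hence
$$\rho\propto|H|^{-2}=\frac{4}{L'^2+4\pi^2p^2}.$$
The limit point is unique, which proves Theorem 5. ∎
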